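\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{The Largest Prediction Value under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent \textbf{Abstract:} We determine how small the prediction values of all $n$ players in a simple game can be when votes are positively dependent. Suppose that each \emph{yes}-vote, and passage of the bill, has probability between $1/3$ and $2/3$. For independent votes, the Kahn--Kalai--Linial theorem guarantees some player a value of order at least $\log n/n$. We show that this fails for associated votes, where the optimal order is $1/n$. We then consider intentions that are shaped by unambiguously good or bad news, and let each player deviate from her intention independently with probability $\eps$. For large $n$, and uniformly in $0\le\eps\le 1/4$, the optimal order is $\frac1n\big(1+\frac{\log\log n}{\log(1/\eps)}\big)$. For fixed $0<\eps\le1/4$, the order $\log\log n/n$ remains optimal when intentions are required to be increasing functions of independent signals.}

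\bigskip

\section{Introduction}

\noindent A collective decision is a function of individual votes. If the decision is uncertain, one expects that at least one of these votes matters. Koster, Kurz, Lindner and Napel (2013) start from an example, due to Mosh\'e Machover, in which this expectation is disappointed: five correlated voters decide by majority, but none of them is ever decisive. Their remedy is the \emph{prediction value} (PV), which compares the probability of passage given a player's \emph{yes} with that given her \emph{no}.\footnote{The same quantity is the \emph{effect} of H\"aggstr\"om, Kalai and Mossel (2006) and the \emph{conditional influence} of Graham and Grimmett (2006). See also Grimmett (2018).} They name opinion formation as a source of correlation and as the main subject for further work.

This raises the question of how far the remedy goes. How large a PV is \emph{some} player guaranteed to have, whatever the voting rule, once opinions have been formed? For independent voters the answer is classical.

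\begin{example}\label{ex:tribes}
Divide $n$ voters, who toss fair coins, into groups of about $\log_2 n-\log_2\log_2 n$ members. Let a bill pass if some group supports it unanimously. The outcome of this \emph{tribes} rule (Ben-Or and Linial 1990) is uncertain, and every PV is $O(\log n/n)$. Kahn, Kalai and Linial (1988) proved that no simple game with a passage probability bounded away from $0$ and $1$ achieves a smaller order.
\end{example}

For dependent voters, Gradwohl, Reingold, Yadin and Yehudayoff (2008) showed that all PVs can vanish, even under pairwise independence. They pointed to the problem of finding the most general setting in which a theorem of Kahn--Kalai--Linial type holds. The closest positive result is due to Graham and Grimmett (2006). They obtained the order $\log n/n$ for distributions with full support that satisfy the lattice condition of Fortuin, Kasteleyn and Ginibre (1971), known to economists as affiliation. Koehler, Lifshitz, Minzer and Mossel (2023) obtained the same order for the probability of being decisive in certain rapidly mixing Markov random fields of bounded degree.

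Opinion formation generally delivers neither property. What it does deliver, when support breeds support, is \emph{association}: any two increasing functions of the votes are non-negatively correlated. This is the conclusion of the FKG inequality, whereas the lattice condition is its hypothesis. Very simple processes produce associated votes that violate the lattice condition (Kahn 2022, footnote~2).

We show that the difference matters. There are associated distributions under which the outcome and all votes are close to fair coins, and yet every PV is $O(1/n)$. This matches an elementary lower bound. So association alone retains nothing of the logarithmic gain in the Kahn--Kalai--Linial theorem.

We then show that some individual independence restores an unbounded gain, at a different rate. Let intentions be formed by a sequence of good or bad news, in a sense defined below. This covers affiliated distributions and all increasing functions of independent signals. Let each voter then `tremble', i.e., vote against her intention, independently with probability $\eps\in[0,1/4]$. If the votes and the outcome have probabilities in $[1/3,2/3]$, the optimal guarantee for large $n$ is
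\begin{equation}\label{eq:rate}
\frac1n\left(1+\frac{\log\log n}{\log(1/\eps)}\right)
\end{equation}
up to absolute constant factors. The lower bound involves no assumption on the strength or range of interaction. Table~\ref{tab:orders} summarizes the results.

\begin{table}[htp]
\centering\small
\begin{tabular}{l|c|l}
Distribution of votes & Optimal order & Source\\ \hline
independent, fair & $\log n/n$ & Kahn et al.\ (1988)\\
lattice condition, full support & $\log n/n$ & Graham and Grimmett (2006)\\
signal-based, fixed $0<\eps\le 1/4$ & $\log\log n/n$ & Theorem~\ref{thm:signal}\\
news-driven, any $0\le\eps\le1/4$ & formula \eqref{eq:rate} & Theorem~\ref{thm:main}\\
associated & $1/n$ & Corollary~\ref{cor:assoc}\\
arbitrary & no guarantee & Gradwohl et al.\ (2008)
\end{tabular}
\medskip
\caption{Guarantees for the largest PV in balanced games}
\label{tab:orders}
\end{table}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:signal} treats increasing functions of independent signals. Section~\ref{sec:conclusion} states what remains open. The theorems are proved in the appendix.

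\section{Probabilistic games and opinion formation}\label{sec:model}

\noindent Let $N=\{1,\dots,n\}$. A \emph{simple game} is an increasing function $v\colon 2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$.\footnote{`Increasing' is meant weakly and with respect to inclusion. Logarithms without a subscript are natural.} Together with a distribution $P$ of the random coalition $S$ of \emph{yes}-voters, it forms a \emph{probabilistic game} $(N,v,P)$. Let $X_i$ be the indicator of $i\in S$, and assume that $p_i=\E[X_i]$ lies in $(0,1)$. The PV of player~$i$ is
\begin{equation}\label{eq:pv}
\xi_i=\E[v(S)\mid i\in S]-\E[v(S)\mid i\notin S]=\frac{\Cov(v(S),X_i)}{p_i(1-p_i)}.
\end{equation}
We write $\xi^*=\max_i\xi_i$ and $\sigma^2=\Var v(S)$. The game is called \emph{balanced} if $\E[v(S)]$ and all $p_i$ lie in $[1/3,2/3]$.

A distribution on $2^N$ is \emph{associated} if $\Cov(f,g)\ge0$ for all increasing $f,g\colon 2^N\to\mathbb{R}$ (Esary, Proschan and Walkup 1967). We write $Q_0\preceq Q_1$ if $\E_{Q_0}[f]\le\E_{Q_1}[f]$ for all increasing $f$. By Strassen's (1965) theorem, this holds if and only if there are random coalitions $W_0\subseteq W_1$ with distributions $Q_0$ and $Q_1$.

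Now consider an observer who follows the debate on a bill and keeps a forecast of the coalition $W$ of players who will end up intending to support it. In the spirit of Milgrom (1981), call a piece of news unambiguous if the forecasts after its two possible realizations are ordered by $\preceq$. The following class contains all distributions that can be resolved by a sequence of such news.

\begin{definition}\label{def:news}
The \emph{news-driven} distributions form the smallest closed set of distributions on $2^N$ which contains all point masses and which, whenever it contains $Q_0$ and $Q_1$ with $Q_0\preceq Q_1$, contains $(1-t)Q_0+tQ_1$ for all $t\in[0,1]$. A distribution is \emph{signal-based} if it is that of an increasing function of finitely many independent $\{0,1\}$-valued signals.
\end{definition}

\begin{definition}\label{def:tremble}
Let $W$ have distribution $Q$, and let $0\le\eps\le1/4$. Let $U_1,\dots,U_n$ be independent of each other and of $W$, and take the values $0,*,1$ with probabilities $\eps,1-2\eps,\eps$. Player~$i$ votes according to her intention if $U_i=*$, and casts the vote $X_i=U_i$ otherwise. The resulting distribution of $S$ is denoted by $Q^\eps$.
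\end{definition}

So each intention is reversed independently with probability $\eps$, and $Q^0=Q$.

\begin{lemma}\label{lem:closure}
\textup{(i)} Let $\mu$ be a news-driven distribution on the subsets of a finite set $E$. For $Y\subseteq E$ let $Q_Y$ be a news-driven distribution on $2^N$, with $Q_Y\preceq Q_{Y'}$ whenever $Y\subseteq Y'$. Then $\sum_Y\mu(Y)Q_Y$ is news-driven.

\textup{(ii)} Signal-based distributions are news-driven. If $Q$ is news-driven, so is $Q^\eps$.
\end{lemma}

\begin{proof}
The map $\mu\mapsto\sum_Y\mu(Y)Q_Y$ is affine and continuous, preserves $\preceq$, and sends point masses to news-driven distributions. So the set of all $\mu$ with a news-driven image has the properties in Definition~\ref{def:news}, which gives (i).

Product measures are news-driven, by induction on the number of non-degenerate coordinates. Part (ii) follows from (i), first with point masses and then with product measures in the role of $Q_Y$.
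\end{proof}

\begin{example}
Let players have independent binary initial inclinations. Let them repeatedly replace their opinions by weighted averages on an arbitrary network, as in DeGroot (1974), or follow any other increasing updating rule. Finally, let them vote \emph{yes} independently, with probabilities in $[\eps,1-\eps]$ that increase with their opinions. A probability $q$ in this interval results from intending \emph{yes} with probability $(q-\eps)/(1-2\eps)$ and then trembling. By Lemma~\ref{lem:closure}, the votes have distribution $Q^\eps$ for a news-driven $Q$.
\end{example}

All that the lower bound needs to know about $Q$ is the following inequality.

\begin{lemma}\label{lem:vector}
Let $Q$ be news-driven. Suppose that $f,g\colon2^N\to\mathbb{R}$ and $F,G\colon 2^N\to\mathbb{R}^d$ satisfy
\[
\|F(W')-F(W)\|_1\le f(W')-f(W),\qquad \|G(W')-G(W)\|_\infty\le g(W')-g(W)
\]
whenever $W\subseteq W'$. Then
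\begin{equation}\label{eq:vector}
\sum_{j=1}^d\Cov_Q(F_j,G_j)\le\Cov_Q(f,g).
\end{equation}
In particular, taking $F=G=0$, the distribution $Q$ is associated.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:vector} holds for point masses and is preserved by limits. Suppose that it holds for $Q_0\preceq Q_1$, and let $Q=(1-t)Q_0+tQ_1$. With $\Delta a=\E_{Q_1}[a]-\E_{Q_0}[a]$, any two functions $a,b$ satisfy
\[
\Cov_Q(a,b)=(1-t)\Cov_{Q_0}(a,b)+t\Cov_{Q_1}(a,b)+t(1-t)\,\Delta a\,\Delta b.
\]
Averaging the hypotheses over a coupling $W_0\subseteq W_1$ gives $\|\Delta F\|_1\le\Delta f$ and $\|\Delta G\|_\infty\le\Delta g$. Hence $\sum_j\Delta F_j\,\Delta G_j\le\Delta f\,\Delta g$, and \eqref{eq:vector} holds for $Q$.
\end{proof}

\begin{remark}
Deriving association from ordered mixtures is an old idea; see Harris (1960), Jogdeo (1978), and Arjas and Norros (1984). For $d=1$, inequality \eqref{eq:vector} is a covariance comparison that goes back to Newman (1980) and needs only association. We will use it with $d=n$. Gladkov (2023) proves a related strengthening of Harris's inequality for several events, and uses it to show that not every associated distribution is a limit of signal-based ones.
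\end{remark}

\section{Bounding the largest prediction value}\label{sec:main}

\noindent We begin with two elementary consequences of association.

\begin{proposition}\label{prop:basic}
If $v$ is a simple game and $P$ is associated, then
\[
\xi_i\ge\E[v(S\cup i)-v(S\setminus i)]\ge0\quad\text{for all }i\in N,
\]
and
\[
\sum_{i\in N}\xi_i\ge4\Cov(v(S),|S|)\ge4\sigma^2.
\]
\end{proposition}

\begin{proof}
Both $v(S\cup i)$ and $v(S\setminus i)$ are non-negatively correlated with $X_i$. Thus $\E[v(S)\mid i\in S]\ge\E[v(S\cup i)]$ and $\E[v(S)\mid i\notin S]\le\E[v(S\setminus i)]$, which proves the first claim. The second follows from \eqref{eq:pv}, from $p_i(1-p_i)\le1/4$, and from the fact that $|S|-v(S)$ is increasing.
\end{proof}

So $\xi^*\ge4\sigma^2/n$. Our first theorem says that, with trembles, making all PVs small forces their sum to be large. It does not require balancedness.

\begin{theorem}\label{thm:lower}
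There is an absolute constant $c>0$ such that, for every simple game $v$, every news-driven $Q$ and every $0<\eps\le1/4$, the prediction values in $(N,v,Q^\eps)$ satisfy
\begin{equation}\label{eq:lower}
\sum_{i\in N}\xi_i\ \ge\ c\,\sigma^2\,\frac{\log\big(1+\log(1/\xi^*)\big)}{\log(1/\eps)}.
\end{equation}
\end{theorem}

The idea is as follows. If the sum is small, then for many profiles of intentions some player is quite likely to be decisive. If $\xi^*$ is tiny, this happens very rarely to any given player, so the intentions carry much information about who she is. Lemma~\ref{lem:vector} bounds the amount of this information in terms of the sum of the PVs.

The double logarithm in \eqref{eq:lower} and the dependence on $\eps$ are both optimal. To state this, let $\Gamma(n,\eps)$ be the infimum of $\xi^*$ over all balanced games $(N,v,Q^\eps)$ with $n$ players, $v$ simple and $Q$ news-driven. Put
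\[
h(n,\eps)=1+\frac{\log\log n}{\log(1/\eps)}\quad\text{for }\eps>0,\qquad h(n,0)=1.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $n_0$ such that
\[
c\,\frac{h(n,\eps)}{n}\ \le\ \Gamma(n,\eps)\ \le\ C\,\frac{h(n,\eps)}{n}
\]
for all $n\ge n_0$ and all $0\le\eps\le1/4$.
\end{theorem}

The upper bound uses a variant of the tribes rule. A random collection of committees is close to unanimity, and the bill passes, essentially, if the remaining dissenters in one of them are won over. This changes very few votes. The difficulty is that everybody who helped to bring a committee into this position acquires some PV, too. We suppress that contribution by winning committees over \emph{in pairs}, drawn from a list of fixed length which is almost full. One more committee on the list then hardly changes the probability of passage.

News-driven distributions are associated. So Proposition~\ref{prop:basic} and the case $\eps=0$ of Theorem~\ref{thm:main} give:

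\begin{corollary}\label{cor:assoc}
For $n\ge n_0$, the infimum of $\xi^*$ over all balanced games $(N,v,P)$ with $v$ simple and $P$ associated lies between $8/(9n)$ and $C/n$. In particular, association cannot replace the lattice condition in Graham and Grimmett's theorem, even if $\log n$ is replaced by an arbitrarily slowly diverging function.
\end{corollary}

\begin{remark}
Coalitions of probability zero play no role in this. For $\eps=1/\log n$, the distribution $Q^\eps$ is associated and has full support, while $h(n,\eps)=2$.
\end{remark}

\section{Relation to independent initial inclinations}\label{sec:signal}

\noindent In their concluding section, Koster et al.\ (2013) envisage independent initial inclinations which social interaction transforms into final votes. If the transformation is increasing, possibly with further independent signals as inputs, the result is signal-based. Kahn (2022) calls such distributions FUI. They include all distributions that satisfy the lattice condition
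\[
P(S)P(T)\le P(S\cup T)P(S\cap T)\quad\text{for all }S,T\subseteq N
\]
(Kahn 2022, footnote~1; Gladkov 2023, Proposition~3.1).

Graham and Grimmett's proof proceeds through such a representation. One might therefore hope that their bound extends to all signal-based distributions. It does not.

\begin{theorem}\label{thm:signal}
There are absolute constants $C$ and $n_0$ such that for every $n\ge n_0$ there exist a simple game $v$ and a signal-based $Q$ with the following property. For all $0\le\eps\le1/4$, the game $(N,v,Q^\eps)$ is balanced and
\[
\xi^*\le C\,\frac{\log\log n}{n}.
\]
Hence, by Theorem~\ref{thm:main}, for each fixed $0<\eps\le1/4$ the optimal guarantee in balanced games with signal-based intentions has order $\log\log n/n$.
\end{theorem}

For $\eps=1/4$, each player votes \emph{yes} with conditional probability between $1/4$ and $3/4$, whatever the others do. So the order $\log n/n$ is lost even when no vote can be predicted well from the remaining ones.

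\section{Concluding Remarks}\label{sec:conclusion}

\noindent Under association, the PV never declares all players unimportant when the outcome is uncertain. How much more it guarantees depends on the source of the dependence. In balanced games, the gain over the order $1/n$ is $\log n$ for affiliated votes with full support. It is $\log\log n$ for news-driven intentions with a fixed tremble probability $0<\eps\le1/4$, and it is bounded once $\eps$ is as small as a negative power of $\log n$. These are asymptotic worst-case statements. The extremal rules are built for the purpose and require very large electorates.

Two neighboring cases are not settled here. One is that of signal-based votes without trembles. The other is that of arbitrary associated intentions with a fixed tremble probability in $(0,1/4]$. In both, our results place the optimal order between $1/n$ and $\log\log n/n$.

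\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $W$ have distribution $Q$, and let $S$ arise from $W$ as in Definition~\ref{def:tremble}. The distribution $Q^\eps$ has full support, so $\sigma^2>0$. It is associated by Lemmas~\ref{lem:closure} and~\ref{lem:vector}. Put
\[
K=\sum_{i\in N}\xi_i,\qquad \kappa=K/\sigma^2.
\]
Proposition~\ref{prop:basic} gives $\kappa\ge4$, and hence $0<\xi^*\le1$. For every profile of intentions $W\subseteq N$ define
\[
\bar v(W)=\E[v(S)\mid W],\qquad d_i(W)=\E[v(S\cup i)-v(S\setminus i)\mid W],
\]
where the expectations are over the trembles. These are the conditional probabilities that the bill passes and that $i$ is decisive.

Lemma~\ref{lem:smooth} collects properties of these functions. Lemma~\ref{lem:decisive} shows that some $d_i(W)$ is often large. The theorem then follows from Lemma~\ref{lem:vector}.

We use the following inequality of Talagrand (1994, Theorem~1.5). Let $f$ be a real function of $n$ independent $\{0,1\}$-valued variables with common mean $p\in(0,1)$. Let $D_if=f-\E_i[f]$, where $\E_i$ averages over the $i$-th variable. Then, with an absolute constant $C_T$ and with vanishing terms omitted,
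\begin{equation}\label{eq:talagrand}
\Var f\le C_T\log\frac{2}{p(1-p)}\ \sum_{i=1}^n\frac{\|D_if\|_2^2}{\log\big(e\|D_if\|_2/\|D_if\|_1\big)}.
\end{equation}

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0\ge1$ such that the following hold for all $i\in N$ and $W,W'\subseteq N$.
\begin{enumerate}
\item[(a)] $\bar v(W\cup i)-\bar v(W\setminus i)=(1-2\eps)\,d_i(W)$. In particular, $\bar v$ is increasing.
\item[(b)] $d_i(W')\le\eps^{-|W\triangle W'|}\,d_i(W)$.
\item[(c)] If $W\subseteq W'$, then $|d_i(W')-d_i(W)|\le\big(\bar v(W')-\bar v(W)\big)/\eps$.
\item[(d)] $\sum_j d_j(W)^2\le1/(3\eps)$.
\item[(e)] $\E_Q[d_i]\le\xi_i$ and $\Cov_Q(\bar v,|W|)\le K/2$.
\item[(f)] If $0<\gamma<1$ and $\max_jd_j(W)\le\gamma$, then
\[
\bar v(W)\big(1-\bar v(W)\big)\le \frac{C_0}{\log(1/\gamma)}\sum_jd_j(W).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Changing one intention moves the probability of the corresponding \emph{yes}-vote between $\eps$ and $1-\eps$. This gives (a). It also changes the conditional probability of each coalition by a factor of at most $1/\eps$, which gives (b).

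For (c), apply the same trembles to $W$ and $W'$. The resulting coalitions satisfy $S\subseteq S'$. Retaining only the events $U_i=1$ and $U_i=0$, we find
\[
\bar v(W')-\bar v(W)\ge\eps\,\E[v(S'\cup i)-v(S\cup i)]+\eps\,\E[v(S'\setminus i)-v(S\setminus i)].
\]
Both expectations on the right are non-negative, and their difference is $d_i(W')-d_i(W)$.

Given $W$, the votes are independent with variance $\eps(1-\eps)$, and
\[
\Cov(v(S),X_j\mid W)=\eps(1-\eps)\,d_j(W).
\]
Bessel's inequality yields $\eps(1-\eps)\sum_jd_j(W)^2\le1/4$, and (d) follows.

The first claim in (e) is contained in Proposition~\ref{prop:basic}. That proposition and conditioning on $W$ also give
\[
K/4\ge\Cov(v(S),|S|)=\eps(1-\eps)\sum_j\E_Q[d_j]+(1-2\eps)\Cov_Q(\bar v,|W|).
\]
This implies the second claim, because $1-2\eps\ge1/2$.

For (f), fix $W$. Regard $v(S)$ as a function $f$ of the indicators that the players' intentions are reversed, which are independent with mean $\eps$. Then $\|D_jf\|_2^2=\eps(1-\eps)d_j(W)$ and $\|D_jf\|_1=2\eps(1-\eps)d_j(W)$. So $\|D_jf\|_2/\|D_jf\|_1\ge\gamma^{-1/2}$ whenever $d_j(W)>0$. Now apply \eqref{eq:talagrand} and note that $x\log(2/x)$ is bounded on $(0,1/4]$.
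\end{proof}

Put
\[
r=4C_0\kappa,\qquad\gamma=\eps^{2r},\qquad \mathcal{A}=\{W\subseteq N\colon \max\nolimits_i d_i(W)>\gamma\}.
\]

\begin{lemma}\label{lem:decisive}
$Q(\mathcal{A})\ge\sigma^2/2$.
\end{lemma}

\begin{proof}
We bound the two terms in $\sigma^2=\E_Q[\bar v(1-\bar v)]+\Var_Q\bar v$. Since $\log(1/\gamma)\ge2r$, parts (e) and (f) of Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:within}
\E_Q[\bar v(1-\bar v)]\le\frac{C_0K}{2r}+\frac{Q(\mathcal{A})}{4}=\frac{\sigma^2}{8}+\frac{Q(\mathcal{A})}{4}.
\end{equation}

Next let $\alpha=\E_Q[\bar v]$, so that $\sigma^2=\alpha(1-\alpha)$. The distributions of $W$ given rejection and given passage are $Q_0=(1-\bar v)Q/(1-\alpha)$ and $Q_1=\bar vQ/\alpha$. Every function $g$ satisfies
\begin{equation}\label{eq:tilt}
\E_{Q_1}[g]-\E_{Q_0}[g]=\Cov_Q(\bar v,g)/\sigma^2.
\end{equation}
As $Q$ is associated, this shows that $Q_0\preceq Q_1$. Take a coupling $W_0\subseteq W_1$. By \eqref{eq:tilt} and (e) we have $\E|W_1\setminus W_0|\le\kappa/2$. Hence $|W_1\setminus W_0|>r$ has probability at most $1/8$.

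Suppose that $|W_1\setminus W_0|\le r$ and $W_0\notin\mathcal{A}$. Add the members of $W_1\setminus W_0$ to $W_0$ one at a time. By (a) and (b),
\[
\bar v(W_1)-\bar v(W_0)\le r\eps^{-r}\gamma\le r4^{-r}\le1/8.
\]
In all other cases the difference is at most $1$. So \eqref{eq:tilt} with $g=\bar v$ yields
\begin{equation}\label{eq:between}
\Var_Q\bar v\le\sigma^2\big(\tfrac18+\tfrac18+Q_0(\mathcal{A})\big)\le\frac{\sigma^2}{4}+Q(\mathcal{A}).
\end{equation}
Adding \eqref{eq:within} and \eqref{eq:between} gives $\frac58\sigma^2\le\frac54Q(\mathcal{A})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Define $F,G\colon2^N\to\mathbb{R}^n$ by
\[
F_i=\max\{d_i-\gamma/2,\,0\},\qquad G_i=\log(d_i+\xi^*).
\]
By Lemma~\ref{lem:smooth}(d), at most $4/(3\eps\gamma^2)$ coordinates of $F$ are non-zero at any given profile. For $W\subseteq W'$, parts (c) and (b) therefore give
\begin{align*}
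\|F(W')-F(W)\|_1&\le\frac{8}{3\eps^2\gamma^2}\,\big(\bar v(W')-\bar v(W)\big),\\
\|G(W')-G(W)\|_\infty&\le\log(1/\eps)\,\big(|W'|-|W|\big).
\end{align*}
From Lemma~\ref{lem:vector}, part (e), and $\log(1/\eps)\le1/\eps$ we obtain
\begin{equation}\label{eq:covupper}
\sum_i\Cov_Q(F_i,G_i)\le\frac{2K}{\eps^3\gamma^2}.
\end{equation}

On the other hand, Jensen's inequality and (e) give $\E_Q[G_i]\le\log(2\xi^*)$, whereas $G_i\ge\log(\gamma/2)$ wherever $F_i>0$. Moreover, $\sum_iF_i\ge\gamma/2$ on $\mathcal{A}$. If $\xi^*\le\gamma/4$, Lemma~\ref{lem:decisive} thus implies
\begin{equation}\label{eq:covlower}
\sum_i\Cov_Q(F_i,G_i)=\sum_i\E_Q\big[F_i\,(G_i-\E_Q[G_i])\big]\ge\frac{\gamma\sigma^2}{4}\log\frac{\gamma}{4\xi^*}.
\end{equation}
Comparing \eqref{eq:covupper} and \eqref{eq:covlower} gives
\[
\log\frac{\gamma}{4\xi^*}\le\frac{8\kappa}{(\eps\gamma)^3},
\]
and this is trivially true if $\xi^*>\gamma/4$. We have $1+\log(4/\gamma)\le4/\gamma$, and $\kappa\ge4$ implies $12\kappa\le4^\kappa\le\eps^{-\kappa}$. Hence
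\[
1+\log(1/\xi^*)\le\frac{12\kappa}{(\eps\gamma)^3}\le\eps^{-(24C_0+2)\kappa}.
\]
Taking logarithms proves \eqref{eq:lower} with $c=1/(24C_0+2)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

We write $h=h(n,\eps)$ and $\ell=\lceil\log n\rceil$, and assume that $n$ is large. From here on, all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\eps\in[0,1/4]$.

\medskip\noindent\textit{The lower bound.}
Balancedness gives $\sigma^2\ge2/9$, so $n\xi^*\ge8/9$ by Proposition~\ref{prop:basic}. This settles $\eps=0$. Let $\eps>0$. If $\xi^*\ge n^{-1/2}$, we are done because $h\le1+\log\log n$. Otherwise
\[
\log\big(1+\log(1/\xi^*)\big)\ge\log\big(1+\tfrac12\log n\big)\ge\tfrac12\log\log n,
\]
and Theorem~\ref{thm:lower} bounds $n\xi^*$ below by a constant multiple of $h-1$. Averaging this with $n\xi^*\ge8/9$ gives the claim.

\medskip
For the upper bound we choose a committee rule, define $v$ and $Q$, and then estimate the PVs. We repeatedly use that, for a random variable $X$ with values in $[0,1]$,
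\begin{equation}\label{eq:l1}
|\Cov(D,X)|=\big|\E[D\,(X-\E[X])]\big|\le\E|D|.
\end{equation}
Put $\eta=\ell^{-13}$.

\begin{lemma}\label{lem:committee}
There are integers $0\le b<a\le s\le\ell/2$ with $a=O(h)$ such that
\[
\Pr\big(\Bin(s,\eps)>b\big)\le\eta,\qquad
\Pr\big(\Bin(s,\tfrac12)\le b\big)\le\eta\,\Pr\big(\Bin(s,\tfrac12)\le a\big).
\]
\end{lemma}

\begin{proof}
If $\eps>1/81$, take $a=s=8\lceil4\log(1/\eta)\rceil$ and $b=3s/8$. Then $a=O(\log\ell)=O(h)$. By Hoeffding's inequality, both left-hand sides are at most $e^{-s/32}\le\eta$.

If $\eps\le1/81$, put $u=\lfloor\min\{\eps^{-1/2},\ell^{1/2}\}\rfloor\ge9$, where $0^{-1/2}=\infty$. Take
\[
b=\left\lceil\frac{2\log(1/\eta)}{\log u}\right\rceil,\qquad a=2b,\qquad s=ub.
\]
Since $\log u\ge\frac14\min\{\log(1/\eps),\log\ell\}$, we have $a=O(h)$. Also $s=O(\ell^{1/2}\log\ell)$, so $s\le\ell/2$. The first inequality follows from
\[
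\Pr\big(\Bin(s,\eps)>b\big)\le\binom sb\eps^b\le(eu\eps)^b\le(e/u)^b\le u^{-b/2}\le\eta.
\]
For $0\le t<2b$ we have $\binom{s}{t+1}/\binom st\ge(u-2)/2\ge u^{1/2}$. Thus $\binom st\le\eta\binom{s}{t+b}$ for $0\le t\le b$, and summing over $t$ gives the second inequality.
\end{proof}

\noindent\textit{The voting rule.}
Let $k=\ell^2s$ and $m=\lfloor n/(2k)\rfloor$. Then
\begin{equation}\label{eq:sizes}
\ell^2\le k\le\ell^3/2,\qquad mk\ge n/3,\qquad m\ell^3\ge n/2.
\end{equation}
Form $m$ disjoint \emph{districts} of $2k$ players. Divide each into an \emph{assembly} of $k$ players and $\ell^2$ \emph{committees} of $s$ players. An assembly approves if at least $5k/8$ of its members vote \emph{yes}. A committee approves if at most $b$ of its members vote \emph{no}. The bill passes if, in some district, the assembly and at least one committee approve. This defines a simple game $v$. Players outside the districts are null players.

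\medskip\noindent\textit{The intentions.}
Put
\[
\beta=\Pr\big(\Bin(s,\tfrac12)\le a\big),\qquad\lambda=\ell^{10},\qquad M=\lambda+\ell^7,\qquad\pi=\frac{\lambda}{m\ell^2\beta}.
\]
Since $\beta\ge2^{-\ell/2}\ge n^{-1/2}$, we have $\pi=o(1)$. Define $q$ by $(1-q)^{\binom M2}=1/2$. Then $q\binom M2\le\log2$ and $q\le2/M^2$.

Intentions are formed in two stages. In the first, each player is \emph{inclined} to vote \emph{yes} with probability $1/2$, and each district is \emph{active} with probability $\pi$, all independently. A committee is \emph{ready} if its district is active and at most $a$ of its members are inclined to vote \emph{no}. Let $R$ be the set of ready committees, so that $\E|R|=\lambda$.

The second stage selects a set $Z\subseteq R$. If $|R|\le M$, extend $R$ by fictitious committees to a set of exactly $M$ vertices. Join each pair of vertices independently with probability $q$, and let $Z$ consist of those members of $R$ which are not isolated. If $|R|>M$, let $Z=R$.

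A player intends to vote \emph{yes} if and only if she is so inclined, or belongs to the assembly of an active district, or belongs to a committee in $Z$. Let $Q$ be the resulting distribution of intentions.

\begin{lemma}\label{lem:isnews}
$Q$ is news-driven.
\end{lemma}

\begin{proof}
Let $Y$ be the set of players inclined to vote \emph{yes} together with the active districts. It has a product distribution. Given $Y$, the intentions are increasing functions of the independent edge indicators, or deterministic. So their conditional distribution $Q_Y$ is news-driven.

By Lemma~\ref{lem:closure} it remains to show that $Q_Y\preceq Q_{Y'}$ for $Y\subseteq Y'$. The corresponding sets of ready committees satisfy $R\subseteq R'$, and it suffices to couple the second stages so that $Z\subseteq Z'$. This is automatic if $|R'|>M$. If $|R'|\le M$, use the same graph in both cases, with the members of $R'\setminus R$ serving as fictitious committees for $R$. Then $Z=Z'\cap R$.
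\end{proof}

\begin{lemma}\label{lem:estimate}
The game $(N,v,Q^\eps)$ is balanced, and $\xi^*=O(a/n)$.
\end{lemma}

\begin{proof}
\textit{Step 1: the sizes of $R$ and $Z$.} The number $|R|$ is a sum of independent contributions from the districts, each in $[0,\ell^2]$, and $M=(1+\ell^{-3})\lambda$. Chernoff's bound gives
\begin{equation}\label{eq:overflow}
\Pr(|R|>M)\le\exp\Big(-\frac{\ell^{-6}\lambda}{3\ell^2}\Big)=e^{-\ell^2/3}=o(n^{-2}).
\end{equation}
Each edge contributes at most two committees to $Z$. Hence
\begin{equation}\label{eq:Z}
\E|Z|\le2q\binom M2+n\Pr(|R|>M)\le2.
\end{equation}

\textit{Step 2: when the bill passes.} Let $B_j$ record whether district $j$ is active, together with the inclinations and the trembles $U_i$ of its members. The $B_j$ are independent and identically distributed. Write $B=(B_1,\dots,B_m)$. Let $X_i^0$ be the vote that $i$ would cast if $Z$ were empty. For $i$ in district $j$, it is a function of $B_j$.

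Let $E_j$ be the event that district $j$ would pass the bill with the votes $X_i^0$. These votes are independent fair coins in each committee, and also in the assembly if the district is inactive. Hoeffding's inequality and Lemma~\ref{lem:committee} give
\begin{equation}\label{eq:accident}
\Pr(E_j)\le e^{-k/32}+\pi\ell^2\eta\beta=e^{-k/32}+\frac{1}{m\ell^3}\le\frac{2}{m\ell^3}.
\end{equation}

Call a ready committee \emph{sound} if its district's assembly approves and at most $b$ of its own members have $U_i=0$. Then the bill passes if and only if some $E_j$ occurs or $Z$ contains a sound committee.

Let $T_j$ be the number of sound committees in district $j$, which is a function of $B_j$. Let $T=\sum_jT_j\le|R|$. Given that a committee is ready, it fails to be sound with probability at most $e^{-k/32}+\eta\le2\eta$. So $\E[T]\ge(1-2\eta)\lambda$ and $\E[T_j]\le\lambda/m$. Write $x_+=\max\{x,0\}$. Using $x_+=x+(-x)_+$ and \eqref{eq:overflow}, we obtain
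\begin{equation}\label{eq:gap}
\E\big[(M-T+T_j)_+\big]\le\ell^7+2\eta\lambda+\ell^2+n\Pr(|R|>M)\le2\ell^7.
\end{equation}

\textit{Step 3: the effect of one district.} For $0\le t\le M$, the probability that $t$ given vertices of the graph are all isolated is
\[
g(t)=(1-q)^{\binom M2-\binom{M-t}2}.
\]
Put $g(t)=g(M)=1/2$ for $t>M$. For $t<M$ we have $g(t+1)=g(t)(1-q)^{M-t-1}$. Thus
\begin{equation}\label{eq:g}
0\le g(t)-g(t+1)\le q\,(M-t)_+\quad\text{for all integers }t\ge0.
\end{equation}
Define
\[
\psi=1-g(T)\prod_{j'}(1-\mathbf{1}_{E_{j'}}),\qquad
\psi_j=1-g(T-T_j)\prod_{j'\ne j}(1-\mathbf{1}_{E_{j'}}).
\]
By Step 2, $\psi=\E[v(S)\mid B]$ whenever $|R|\le M$. The variable $\psi_j$ is independent of $B_j$. By \eqref{eq:g},
\[
0\le\psi-\psi_j\le\mathbf{1}_{E_j}+q\,T_j\,(M-T+T_j)_+.
\]
Since $T_j$ and $T-T_j$ are independent, \eqref{eq:accident}, \eqref{eq:gap} and \eqref{eq:sizes} yield
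\begin{equation}\label{eq:district}
\E[\psi-\psi_j]\le\frac{2}{m\ell^3}+\frac{2}{M^2}\cdot\frac{\lambda}{m}\cdot2\ell^7\le\frac{6}{m\ell^3}\le\frac{12}{n}.
\end{equation}

\textit{Step 4: the covariances.} Let $i$ belong to district $j$. We have $\Cov(\psi_j,X_i^0)=0$. So \eqref{eq:l1}, \eqref{eq:overflow} and \eqref{eq:district} give
\[
\Cov(v(S),X_i^0)=\Cov\big(\E[v(S)\mid B],X_i^0\big)\le\Pr(|R|>M)+\E[\psi-\psi_j]\le\frac{13}{n}.
\]
The votes $X_i$ and $X_i^0$ differ for at most $a|Z|$ players, all of whom are committee members. The construction treats the $mk$ committee members symmetrically. Hence \eqref{eq:Z} and \eqref{eq:sizes} give $\Pr(X_i\ne X_i^0)\le2a/(mk)\le6a/n$. By \eqref{eq:l1} again,
\begin{equation}\label{eq:covfinal}
\Cov(v(S),X_i)\le\frac{6a+13}{n}.
\end{equation}
For players outside the districts the covariance is zero.

\textit{Step 5: balancedness.} Every $p_i$ lies between $1/2$ and $1/2+\pi+6a/n$. By \eqref{eq:overflow} and \eqref{eq:accident}, $\E[v(S)]=1-\E[g(T)]+o(1)$. By \eqref{eq:g} and \eqref{eq:gap},
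\[
0\le\E[g(T)]-\tfrac12\le qM\,\E[(M-T)_+]\le4\ell^{-3}.
\]
So $\E[v(S)]$ and all $p_i$ equal $1/2+o(1)$. Now \eqref{eq:pv} and \eqref{eq:covfinal} give $\xi^*=O(a/n)$.
\end{proof}

Since $a=O(h)$, Lemmas~\ref{lem:isnews} and~\ref{lem:estimate} prove the upper bound in Theorem~\ref{thm:main}. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:signal}}

We keep $\ell=\lceil\log n\rceil$ and now put
\[
m=\lfloor n/2\rfloor,\qquad k=\ell^2,\qquad\Lambda=8\lceil C_1\log\ell\rceil,\qquad\pi=\Lambda/m,
\]
where the absolute constant $C_1$ is chosen below.

\medskip\noindent\textit{The voting rule.}
There are $m$ \emph{electors} and $m$ \emph{delegates}, each group indexed by $\mathbb{Z}_m$. If $n$ is odd, the remaining player is a null player. Consider the Sidon set $A=\{j+2kj^2\colon0\le j<k\}$. A non-zero difference $(j-j')+2k(j^2-j'^2)$ determines $j-j'$ by reduction modulo $2k$, then $j+j'$, and hence the pair $(j,j')$. This remains true in $\mathbb{Z}_m$, since $m>4k^3$. Therefore any two of the translates $A_t=t+A$, $t\in\mathbb{Z}_m$, share at most one elector. Each elector lies in exactly $k$ of them.

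Delegate $t$ is \emph{seated} if at least $5k/8$ of the electors in $A_t$ vote \emph{yes}. The bill passes if at least $5\Lambda/8$ seated delegates vote \emph{yes}. This defines a simple game $v$.

\medskip\noindent\textit{The intentions.}
The independent signals are a fair inclination for each player, a fair public signal $\theta$, and signals $z_t$, $t\in\mathbb{Z}_m$, with mean $\pi$. Players who are inclined to vote \emph{yes} intend to do so. In addition, the electors in $A_t$ intend to vote \emph{yes} if $z_t=1$, and delegate $t$ does so if $\theta=z_t=1$. All others intend to vote \emph{no}. This distribution $Q$ is signal-based. Neither $v$ nor $Q$ depends on $\eps$.

\medskip\noindent\textit{Who is seated.}
We have $\Pr(\sum_tz_t>k/16)\le(16e\Lambda/k)^{k/16}\le e^{-k/16}$. Condition on signals $(z_t)$ with $\sum_tz_t\le k/16$. The electors' votes are then independent. The expected share of \emph{yes}-votes in $A_t$ is at least $3/4$ if $z_t=1$. It is at most $17/32$ if $z_t=0$, since at most $k/16$ members of $A_t$ are then reached by other signals. By Hoeffding's inequality, the seated delegates are exactly those with $z_t=1$, except on an event of total probability at most $e^{-k/16}+me^{-k/64}=o(1/n)$.

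Let $Y_t$ be the vote of delegate $t$. For $J\subseteq\mathbb{Z}_m$, put $H_J=\sum_{t\notin J}z_tY_t$, and let $V_J$ be the indicator of $H_J\ge5\Lambda/8$. We have shown that
\begin{equation}\label{eq:ideal}
\Pr\big(v(S)\ne V_\varnothing\big)=o(1/n).
\end{equation}

\noindent\textit{Balancedness.}
Let $|J|\le k$. Given $\theta$, the variable $H_J$ is binomial. Its mean is at most $\Lambda/2$ if $\theta=0$, and at least $\frac34(m-k)\pi\ge0.7\Lambda$ if $\theta=1$. By Chernoff's bounds there is an absolute $c_1>0$ such that, for large $n$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\Pr\big(H_J\ge5\Lambda/8-1\mid\theta=0\big)&\le e^{-c_1\Lambda},\\
\Pr\big(H_J\le5\Lambda/8-1\mid\theta=1\big)&\le e^{-c_1\Lambda}.
\end{aligned}
\end{equation}
Choose $C_1$ so that $e^{-c_1\Lambda}\le1/k$. Then $\Pr(V_\varnothing\ne\theta)\le1/k$, and so $\E[v(S)]=1/2+o(1)$. Also $1/2\le p_i\le1/2+k\pi$ for all $i$. Thus the game is balanced.

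\medskip\noindent\textit{The covariances.}
Let $i$ be an elector and $J=\{t\colon i\in A_t\}$. Her vote is independent of $V_J$. The event $V_\varnothing\ne V_J$ requires either $\sum_{t\in J}z_t\ge2$, or else $\sum_{t\in J}z_t=1$ and $H_J=5\Lambda/8-1$. The variable $H_J$ is independent of $(z_t)_{t\in J}$. So \eqref{eq:l1} and \eqref{eq:tails} give
\[
\Cov(V_\varnothing,X_i)\le\Pr(V_\varnothing\ne V_J)\le(k\pi)^2+k\pi\cdot\frac1k\le2\pi.
\]
Next consider delegate $t$. Replacing $z_t$ by $0$ makes $V_\varnothing$ and $Y_t$ independent, and changes each of them with probability at most $\pi$. Hence $\Cov(V_\varnothing,Y_t)\le2\pi$. The remaining player, if there is one, has covariance zero.

Together with \eqref{eq:ideal}, \eqref{eq:l1} and \eqref{eq:pv}, these bounds give $\xi^*=O(\pi)=O(\log\log n/n)$. \hfill$\square$

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
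\item Arjas, E. and I. Norros (1984). Life lengths and association: a dynamic approach. \emph{Mathematics of Operations Research} 9, 151--158.
\item Ben-Or, M. and N. Linial (1990). Collective coin flipping. In S. Micali (Ed.), \emph{Randomness and Computation}. New York: Academic Press.
\item DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69, 118--121.
\item Esary, J. D., F. Proschan and D. W. Walkup (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics} 38, 1466--1474.
\item Fortuin, C. M., P. W. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22, 89--103.
\item Gladkov, N. (2023). A strong FKG inequality for multiple events. arXiv:2305.02653.
\item Gradwohl, R., O. Reingold, A. Yadin and A. Yehudayoff (2008). The player's effect. arXiv:0805.0400.
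\item Graham, B. T. and G. R. Grimmett (2006). Influence and sharp-threshold theorems for monotonic measures. \emph{Annals of Probability} 34, 1726--1745.
\item Grimmett, G. R. (2018). On influence and compromise in two-tier voting systems. arXiv:1804.01571.
\item H\"aggstr\"om, O., G. Kalai and E. Mossel (2006). A law of large numbers for weighted majority. \emph{Advances in Applied Mathematics} 37, 112--123.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.
\item Jogdeo, K. (1978). On a probability bound of Marshall and Olkin. \emph{Annals of Statistics} 6, 232--234.
\item Kahn, J. (2022). A note on positive association. arXiv:2210.08653.
\item Kahn, J., G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. In \emph{Proceedings of the 29th Annual Symposium on Foundations of Computer Science}, 68--80.
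\item Koehler, F., N. Lifshitz, D. Minzer and E. Mossel (2023). Influences in mixing measures. arXiv:2307.07625.
\item Koster, M., S. Kurz, I. Lindner and S. Napel (2013). The prediction value. arXiv preprint, November 2013.
\item Milgrom, P. R. (1981). Good news and bad news: representation theorems and applications. \emph{Bell Journal of Economics} 12, 380--391.
\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics} 74, 119--128.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Annals of Probability} 22, 1576--1587.
\end{list}
}

\end{document}
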